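# Consistent Learning from Non-Ignorable Missing Data with Fewer Observations than States

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem for the adaptive imputation and maximization (AIM) algorithm holds for every missingness mechanism, but only on a fixed finite state space. We determine how large the state space may be relative to the sample size $N$ when the number of missingness patterns is bounded. Let $n$ be the number of possible observations. The profile likelihood maximized by AIM is uniformly consistent for all models exactly when $n=o(N)$. We construct a procedure that, for every fixed accuracy $\varepsilon$, needs only $O(n^{1-\gamma})$ observations, where $\gamma>0$ depends on $\varepsilon$ and the number of patterns. It is consistent whenever $n\le N^{1+o(1)}$. Beyond this range no method is uniformly consistent, even for choosing between two discretized Gaussians. For monotone patterns the best exponent $\gamma$ has order $\sqrt\varepsilon$. For general patterns it is smaller than every power of $\varepsilon$.

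**Keywords:** incomplete data, non-ignorable missingness, profile likelihood, consistency, sample complexity

## 1. Introduction

### 1.1 Learning without Assumptions on the Mechanism

An incomplete record tells us only that the complete data point lies in some subset of the state space $W$ (Heitjan and Rubin, 1991). When nothing is known about why values are missing, one can maximize the likelihood over all mechanisms. The resulting profile likelihood $L_{sat}$ is the objective of the AIM algorithm. Its statistical justification is Theorem 5A of Jaeger (2022): under any mechanism, the normalized log-likelihood of the true parameter almost surely approaches the maximum.

That theorem keeps $W$ fixed while the sample grows. Yet three variables with a thousand values each already have more states than most data sets have records. The same happens when continuous variables are finely discretized. We therefore ask how many observations consistency requires, as a function of the number $n$ of possible observations.

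### 1.2 Large State Spaces: a Brief Survey

The distributions compatible with set-valued data are described by the inequalities of Artstein (1983), or equivalently by a flow problem (Galichon and Henry, 2011). Kaido and Molinari (2024) develop likelihood inference from these inequalities for a fixed finite outcome space. Fotakis et al. (2021) obtain sample bounds for coarse data when the coarsening partition is independent of the data point.

For complete data, the total variation distance to a given distribution can be estimated to fixed accuracy from order $n/\log n$ observations, and no fewer (Valiant and Valiant, 2011; Jiao et al., 2018). A method that works by estimating the lack of fit of each parameter can thus save at most a logarithm. Power sums of integer degree $k$ are cheaper, and need order $n^{1-1/k}$ observations (Acharya et al., 2017). Tests of one-sided constraints were studied by Juditsky and Nemirovski (2002).

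Our flow problem is a weighted bipartite matching problem. With adjacency queries in a graph of degree $\Delta$, estimating the matching size takes $\Delta^{\Theta(1/\varepsilon)}$ queries (Behnezhad et al., 2023; Cohen and Roghani, 2026). A learner who sees only random records cannot make such queries. For random edge samples from general graphs, Kapralov et al. (2020) prove an almost linear lower bound.

### 1.3 Beyond the Profile Likelihood

We show that a power of $n$ can be saved for every bounded collection of missingness patterns, with no assumption on how the pattern depends on the data. Section 2 introduces the setting. Section 3 gives a finite-sample form of Jaeger's theorem and shows that it fails once $n$ is proportional to $N$. Section 4 contains the main result. Section 5 proves that its range of consistency cannot be enlarged, and Section 6 treats continuous data. All proofs are in Appendix A.

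## 2. Compatibility with Incomplete Data

Let $W$ be finite, and let $\{P_\theta:\theta\in\Theta\}$ be a model for the complete data. Throughout, $C$ denotes an absolute constant.

**Definition 1** *An* observation scheme of overlap $K$ *is a family $\mathcal U$ of nonempty subsets of $W$ such that every state lies in at least one and at most $K$ of them. It is* nested *if, of any two intersecting members, one contains the other. We write $n=|\mathcal U|$.*

Always $n\le K|W|$, and $n\ge|W|$ if all states can be observed completely.

**Example 1** *A missingness pattern partitions $W$ according to the values of the observed variables. Any $K$ patterns therefore give a scheme of overlap $K$, and $K\le 2^d$ for $d$ variables. Monotone patterns, as produced by drop-out, give a nested scheme. Reporting a value either exactly or by its bin gives a nested scheme of overlap 2.*

The scheme is known. The mechanism $\lambda^*$ is an arbitrary conditional distribution that, given $w$, reports some $U\in\mathcal U$ containing $w$. Together with the true parameter $\theta^*\in\Theta$ it induces a distribution $m^*$ on $\mathcal U$. We observe $N$ independent draws from $m^*$, with empirical distribution $m_N$.

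For a distribution $m$ on $\mathcal U$, let $\mathcal C(m)$ be its set of *completions*: the distributions on $W$ obtained by spreading each mass $m_U$ over $U$. Some mechanism turns $P$ into $m$ exactly when $P\in\mathcal C(m)$. We then call $P$ *compatible* with $m$. No amount of data distinguishes between compatible parameters, so the aim of learning is to find one that is nearly compatible.

For nonnegative weights $m$ on $\mathcal U$ and a finite measure $P$ on $W$, put

$$\delta(m,P)=\max_{A\subseteq W}\Big(\sum_{U\subseteq A}m_U-P(A)\Big).$$

A *flow* consists of numbers $f_{Uw}\ge0$, $w\in U$, with $f_U:=\sum_wf_{Uw}\le m_U$ and $f_w:=\sum_Uf_{Uw}\le P_w$. Writing $|\cdot|$ for total mass, the max-flow min-cut theorem gives

$$\delta(m,P)=|m|-\max_f|f|.\tag{1}$$

For probability distributions, $\delta(m,P)$ is therefore the total variation distance from $P$ to $\mathcal C(m)$. The definition also gives

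$$\delta(m,P)\le\delta(m',P')+|(m-m')_+|+|(P'-P)_+|.\tag{2}$$

We allow $W$, $\mathcal U$ and $\Theta$ to depend on $N$. An estimator $\hat\theta$ is *uniformly consistent* if $\delta(m^*,P_{\hat\theta})\to0$ in probability, uniformly in $\theta^*$ and $\lambda^*$.

**Definition 2** *The* bracketing number $B(\varepsilon)$ *is the least number of measures of mass at most $1+\varepsilon$ such that every $P_\theta$ is bounded above by one of them.*

## 3. Consistency of the Profile Likelihood

By Theorem 3 of Jaeger (2022), the profile log-likelihood satisfies

$$\frac1NLL_{sat}(\theta)=\sum_Um_N(U)\log m_N(U)-\min_{P'\in\mathcal C(m_N)}KL(P',P_\theta).\tag{3}$$

Let $\hat\theta$ be a maximizer, and put $g_N=(LL_{sat}(\hat\theta)-LL_{sat}(\theta^*))/N$. Jaeger's Theorem 5A says that $g_N\to0$ almost surely when $W$ is fixed.

**Theorem 3**

**A.** *For every scheme, model, mechanism and $t>0$, with probability at least $1-e^{-t}$,*

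$$g_N\le\frac{2(n+t)}N\qquad\text{and}\qquad\delta(m^*,P_{\hat\theta})\le2\sqrt{\frac{n+t}N}.$$

**B.** *Let $c\in(0,1]$. For large $N$ there are a nested scheme of overlap 2 with $n\le cN$, a model with two elements, and a mechanism such that, with probability at least $1/2-o(1)$, both $g_N$ and $\delta(m^*,P_{\hat\theta})$ are at least $e^{-10}c$.*

Part A is a short consequence of an inequality of Agrawal (2020). Taking $t=2\log N$ recovers Jaeger's theorem with a rate. Part B shows that $n=o(N)$ is the exact condition for uniform consistency in all models. The failure is of the kind found by Neyman and Scott (1948): the mechanism has too many nuisance parameters to be maximized out.

## 4. Consistency with Fewer Observations than States

Our main result shows that a different criterion needs polynomially fewer observations.

**Theorem 4** *Let $K\ge2$ and $\varepsilon\in(0,1)$. There are numbers $k$ and $\Gamma$, depending only on $K$ and $\varepsilon$, with the following property. For every scheme of overlap $K$, every model and every $\beta\in(0,1)$, one can compute from*

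$$N\ \ge\ \Gamma\,n^{1-1/k}\log\frac{2B(\varepsilon/8)}\beta$$

*observations a set $\hat\Theta$ such that, for all $\theta^*$ and $\lambda^*$, with probability at least $1-\beta$,*

$$\{\theta:\delta(m^*,P_\theta)=0\}\ \subseteq\ \hat\Theta\ \subseteq\ \{\theta:\delta(m^*,P_\theta)\le\varepsilon\}.\tag{4}$$

**A.** *In general one can take $k\le(2K)^{C/\varepsilon}$.*

**B.** *For nested schemes one can take $k\le C\sqrt{K/\varepsilon}$.*

The first inclusion retains the true parameter, as Jaeger's theorem does. The second says that every retained parameter is nearly compatible. Any element of $\hat\Theta$ can serve as a point estimate.

**Corollary 5** *Let $K$ be fixed. Suppose that $n\le N^{1+o(1)}$, and that $\log B(\varepsilon)\le N^{o(1)}$ for each $\varepsilon>0$. Then there are $\varepsilon_N\to0$ and sets $\hat\Theta_N$ satisfying (4) with $\varepsilon=\varepsilon_N$ and probability at least $1-N^{-2}$. In particular, a uniformly consistent estimator exists.*

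The simplest scheme shows where the saving comes from.

**Example 2** *Let one variable be either observed or missing, let $P$ be positive, and put $x_w=m_{\{w\}}/P_w$. Then $\delta(m,P)=\sum_wP_w(x_w-1)_+$. No polynomial approximates $(x-1)_+$ on $[0,\infty)$. However, with $T_Q$ the Chebyshev polynomial,*

$$\psi_Q(x)=\frac{1+T_Q(2x-1)}{2Q^2}\tag{5}$$

*lies in $[0,Q^{-2}]$ on $[0,1]$. It is at least $x-1$ on $[1,\infty)$, by convexity and $T_Q'(1)=Q^2$. Thus $\sum_wP_w\psi_Q(x_w)$ always dominates $\delta$, and is small when $P$ is compatible. Its degree does not depend on $n$.*

Without nesting, $\delta$ does not decompose in this way, and the maximizing set $A$ may be spread over the whole state space. We replace $\delta$ by the unassigned mass of an entropy-regularized flow. This quantity is a resolvent of an operator on a tree of walks, so it can be approximated by a polynomial in $m$ of bounded degree. The approximation requires the ratios $m_U/P(U)$ to be bounded. Compatible data have this property, and one power sum detects all violations large enough to matter.

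The tree recursion is a weighted form of the monomer-dimer recursion of Heilmann and Lieb (1972). Its connection with walks is due to Godsil (1981), and its use for approximating matching numbers appears in Bordenave et al. (2013) and Abért et al. (2016).

## 5. Limits of Consistency

**Theorem 6** *Fix $\gamma\in(0,1)$, and let $n\to\infty$ with $N\le n^{1-\gamma}$. In each of the following settings, every estimator satisfies $\delta(m^*,P_{\hat\theta})\ge\varepsilon$ with probability at least $1/2-o(1)$ for some $\theta^*$ and $\lambda^*$.*

**A.** *The model consists of the two Gaussians with variance 1 and means $\pm1$, discretized into $n-3$ equal cells on $[-2,2]$ and two tails. The cell is either observed or missing, and $\varepsilon=\gamma^2/1000$.*

**B.** *The model is a suitable pair of distributions of three variables. There are five missingness patterns and at most $n$ possible observations, and $\varepsilon=\exp(-C\sqrt{\log(2/\gamma)})$.*

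By part A, the condition $n\le N^{1+o(1)}$ in Corollary 5 is necessary. For nested schemes of fixed overlap, Theorems 4B and 6A show that the best exponent $\gamma$ at accuracy $\varepsilon$ has order $\sqrt\varepsilon$. Part B shows that general patterns are harder, since no power of $\varepsilon$ is a valid exponent for them.

The proofs use moment matching, as in Raskhodnikova et al. (2009) and Wu and Yang (2019). Layered constructions that hide a matching appear in Behnezhad et al. (2023), and covers of large girth are used for a similar purpose by Kapralov et al. (2020).

## 6. Continuous Data

Let $\Theta$ be a compact metric space. Suppose that the $P_\theta$ have densities on $\mathbb R^d$ that are continuous in $\theta$ at each point and bounded by one integrable function. Nonsingular Gaussians with parameters in a compact set are an example. Let coordinates be missing according to an arbitrary fixed mechanism, and let $\Theta_0$ be the set of parameters compatible with the undiscretized data distribution.

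**Corollary 7** *Discretize by product grids with at most $N^{1+o(1)}$ cells, whose mesh tends to zero on bounded sets. Then Corollary 5 applies, and $\hat\Theta_N$ converges almost surely to $\Theta_0$ in Hausdorff distance.*

Jaeger (2022) leaves the choice of granularity open. Our results identify the finest grid on which compatibility can be guaranteed uniformly over mechanisms. It has $N^{1+o(1)}$ cells, and by Theorem 6A this limit already holds for one Gaussian variable.

## 7. Conclusion

For boundedly many missingness patterns and models of moderate complexity, uniformly consistent learning is possible exactly in the range $n\le N^{1+o(1)}$. The profile likelihood covers only $n=o(N)$.

For non-nested schemes, our bounds on the best exponent $\gamma$ do not match. They are $(2K)^{-C/\varepsilon}$ and $\exp(-\log^2(1/\varepsilon)/C)$. The constant $\Gamma$ is also very large, so Theorem 4 concerns statistical possibility and does not yet give a practical replacement for AIM.

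## Appendix A. Proofs

### A.1 The Profile Likelihood

**Proof of Theorem 3** **A.** Put $D=KL(m_N,m^*)$. Inserting the true mechanism gives $LL_{sat}(\theta^*)\ge N\sum_Um_N(U)\log m^*(U)$. Hence the minimum in (3) is at most $D$ at $\theta^*$, and therefore also at $\hat\theta$. It follows that $g_N\le D$.

Pinsker's inequality, applied twice, and (2) give $\delta(m^*,P_{\hat\theta})\le\sqrt{2D}$. Agrawal (2020) proves $\mathbb Ee^{uD}\le(1-u/N)^{-(n-1)}$ for $0\le u<N$. Markov's inequality with $u=N/2$ gives $D\le2(n+t)/N$ with probability at least $1-e^{-t}$.

**B.** Let $a=e^{-10}c$, $s=\lfloor cN\rfloor-3$ and $W=\{1,\dots,s,*,\dagger\}$. The scheme consists of $W$ and the singletons. The model is

$$P_0=\Big(\frac as,\dots,\frac as,\ \frac14,\ \frac34-a\Big),\qquad P_1=\Big(\frac1{2s},\dots,\frac1{2s},\ \frac14-a,\ \frac14+a\Big).$$

The truth is $P_0$. State $\dagger$ is always missing and the others are always observed. Taking $A=\{*\}$ shows that $\delta(m^*,P_1)\ge a$. Let $a_N$ and $b_N$ be the observed frequencies of $\{1,\dots,s\}$ and of $*$. They converge in probability to $a$ and $1/4$.

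Let $S$ be the set of observed states among $1,\dots,s$. Every completion has $P'(S)\ge a_N$, while $P_0(S)\le Na_Na/s$. Thus

$$KL(P',P_0)\ge P'(S)\Big(\log\frac{P'(S)}{P_0(S)}-1\Big)\ge a_N(9-o(1)).$$

Now take the completion with $P'_w=m_N(\{w\})+(1/2-a_N)/s$ for $w\le s$, $P'_*=b_N$ and $P'_\dagger=1/2-b_N$. Bounding $KL$ by the chi-square divergence gives

$$KL(P',P_1)\le2s\sum_{w\le s}\Big(m_N(\{w\})-\frac{a_N}s\Big)^2+9\Big(b_N-\frac14+a\Big)^2.$$

The first term has mean at most $2sa/N\le2a$, and the second tends to $9a^2<a$. With probability at least $1/2-o(1)$, the minimum in (3) is therefore at least $8a$ for $P_0$ and at most $5a$ for $P_1$. ∎

### A.2 The Main Theorem

Fix positive weights $p_U$ on a finite index set $I$. A polynomial $G$ in $x=(x_U)_{U\in I}$ has *type* $(Q,H)$ if

$$G(x)=G(0)+\sum_{r=1}^Q\int x_{U_1}\cdots x_{U_r}\,d\rho_r,$$

where $\rho_r$ is a signed measure on $I^r$ and every one-dimensional marginal of its variation is at most $Hp$. Given $Q$, put

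$$k=4Q,\qquad S(x)=\sum_Up_Ux_U^k.$$

**Lemma 8** *Let $\varepsilon\in(0,1)$, let $P$ be a measure on $W$ of mass at most 2, and put $p_U=P(U)+1/n$ and $\kappa=3K$, so that $|p|\le\kappa$. There are an integer $Q\le(2K)^{C/\varepsilon}$, depending only on $K$ and $\varepsilon$, and a polynomial $G$ of type $(Q,2^Q)$ such that for every distribution $m$ on $\mathcal U$, with $x_U=m_U/p_U$:*

**a.** *If $\delta(m,P)=0$, then all $x_U\le1$ and $G(x)\le2\varepsilon$.*

**b.** *If $S(x)\le4\kappa$, then $\delta(m,P)\le G(x)+3\varepsilon$.*

**Proof** In the first three steps, $m_U=x_Up_U$ is any weight vector with $|m|\le1$ and $0\le x_U\le2$. Put $z=\exp((5+\log\kappa)/\varepsilon)$.

*Step 1: a tree of walks.* Consider the bipartite graph joining each $U\in\mathcal U$ to its elements. For each vertex $v$, form the rooted tree of all finite walks starting at $v$, with backtracking allowed. The children of a walk are its extensions by one step. Give a step from $U$ to $w$ the weight $\sqrt{P_w/p_U}$, and a step from $w$ to $U$ the weight $\sqrt{x_U}$.

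At each node, the squared weights to the children sum to at most $2K$. Different nodes have disjoint sets of children. So the operator on $\ell^2$ that sends a node to the weighted sum of its children has norm at most $\sqrt{2K}$. Its sum $J$ with its adjoint satisfies $\|J\|^2\le8K$.

Let $\mu_v$ be the spectral measure of $J^2$ at the root, a probability measure on $[0,8K]$, and put

$$a_v=\int\frac{d\mu_v(t)}{1+zt}\in(0,1].$$

Odd powers of $J$ have root entry zero, so $a_v$ is the root entry of $(1+i\sqrt zJ)^{-1}$. Removing the root leaves trees of the same kind. The Schur complement formula gives

$$\frac1{a_U}=1+z\sum_{w\in U}\frac{P_w}{p_U}a_w,\qquad\frac1{a_w}=1+z\sum_{U\ni w}x_Ua_U.\tag{6}$$

*Step 2: a nearly maximal flow.* Put $f_{Uw}=zx_UP_wa_Ua_w$. By (6), $f_U=m_U(1-a_U)$ and $f_w=P_w(1-a_w)$. Hence $f$ is a flow, and $|m|-|f|=\sum_Um_Ua_U$.

Pairs with $x_UP_w=0$ carry no flow and are omitted in this step. Let $\phi(u,v)=u\log(v/u)+u$, with $\phi(0,v)=0$. This function is concave in $u$, is at most $v$, and is nonnegative for $u\le v$. For a flow $g$ define

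$$E(g)=\sum_{U,w}\phi(g_{Uw},x_UP_w)+\sum_U\phi(m_U-g_U,m_U)+\sum_w\phi(P_w-g_w,P_w).$$

At $f$, the partial derivatives of the concave function $|g|\log z+E(g)$ are $\log(zx_UP_wa_Ua_w/f_{Uw})=0$. Thus $f$ maximizes this function over all flows.

We have $E(f)\le|m|+|m|+|P|\le4$. For any flow $g$, the last two sums in $E(g)$ are nonnegative. Using $g_{Uw}\le P_w$, $x_U\ge g_U/p_U$ and the log-sum inequality,

$$E(g)\ge\sum_Ug_U\log\frac{g_U}{p_U}\ge|g|\log\frac{|g|}\kappa\ge-1-\log\kappa.$$

Consequently $(|g|-|f|)\log z\le5+\log\kappa$. By (1),

$$\delta(m,P)\le\sum_Um_Ua_U\le\delta(m,P)+\varepsilon.\tag{7}$$

*Step 3: the polynomial.* Let $Z=8Kz$ and $Q=\lceil(1+Z)/\varepsilon\rceil$, so that $Q\le(2K)^{C/\varepsilon}$. The truncated geometric series

$$q(t)=\frac1{1+Z}\sum_{j<Q}\Big(\frac{Z-zt}{1+Z}\Big)^j=:\sum_{j<Q}q_jt^j$$

is within $e^{-Q/(1+Z)}\le\varepsilon$ of $1/(1+zt)$ on $[0,8K]$. Its coefficients satisfy $\sum_j|q_j|(8K)^j\le2^Q$. Define $G(x)=\sum_Um_U\int q\,d\mu_U$. By (7),

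$$|G(x)-\delta(m,P)|\le2\varepsilon.\tag{8}$$

The $j$th moment of $\mu_U$ is a sum over closed walks of length $2j$ from the root. Such a walk corresponds to a rooted plane tree with $j$ edges, whose nodes are labelled alternately by sets and states, with adjacent labels incident. Its weight, multiplied by the mass $m_U$ at the root, is

$$\prod_{\text{set nodes}}x_U\ \cdot\ \Big[\prod_{\text{state nodes}}P_w\prod_{\text{set nodes}}p_U^{\,1-\deg}\Big],$$

where $\deg$ is the degree of the node in the plane tree.

The bracket does not depend on which set node is the root. Fix the label $V$ of one set node, take it as root, and sum the bracket over the other labels from the leaves inward. A state node below $U$ contributes at most $P(U)/p_U\le1$, and a set node contributes at most $K$. The sum is thus at most $K^jp_V$.

There are at most $4^j$ plane trees with $j$ edges, and each has at most $j+1\le Q$ set nodes. Hence $G$ is a polynomial of type $(Q,2^Q)$.

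*Step 4: unbounded ratios.* If $\delta(m,P)=0$, then $m_U\le P(U)$ for all $U$, and (8) gives **a**. For **b**, let $x'_U=\min(x_U,2)$ and $m'_U=x'_Up_U$. Then

$$\tau:=\sum_{U:\,x_U>2}p_Ux_U^Q\le8^{-Q}S(x)\le4\kappa\,8^{-Q}.$$

Passing from $x$ to $x'$ changes a product $x_{U_1}\cdots x_{U_r}$, $r\le Q$, by at most $\sum_ix_{U_i}^Q\mathbf 1\{x_{U_i}>2\}$. So $|G(x)-G(x')|\le Q^22^Q\tau$. Also $\delta(m,P)\le\delta(m',P)+\tau$ by (2). Since $Q\ge\max(5,4\kappa/\varepsilon)$,

$$(Q^22^Q+1)\tau\le4\kappa\,2^{-Q}\le\varepsilon.$$

Applying (8) to $x'$ proves **b**. ∎

The first variance calculation in the next lemma is a weighted version of the one for power sums (Acharya et al., 2017).

**Lemma 9** *Let $E_U$, $U\in I$, be disjoint events determined by one observation, with unknown probabilities $x_Up_U$. Suppose that $|I|\le n'$, $p_U\ge1/n'$ and $|p|\le\kappa$, where $\kappa\ge1$. Let $G$ have type $(Q,H)$, and let $\eta>0$ and $t\in\mathbb R$. There is a test using at most $\Gamma'(n')^{1-1/k}$ observations, with $\Gamma'$ depending only on $Q,H,\kappa,\eta$, such that:*

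**a.** *It accepts with probability at least $2/3$ if $S(x)\le\kappa$ and $G(x)\le t$.*

**b.** *It rejects with probability at least $2/3$ if $S(x)>4\kappa$ or $G(x)>t+2\eta$.*

**Proof** Take $k$ independent batches of size $M=\lceil\Lambda(n')^{1-1/k}\rceil$, with $\Lambda\ge1$ to be chosen. Let $\hat x^{(i)}_U$ be the frequency of $E_U$ in batch $i$, divided by $p_U$. Replacing the $i$th factor of each monomial by its estimate from batch $i$ gives unbiased estimates $\hat S$ and $\hat G$. Accept if $\hat S\le2\kappa$ and $\hat G\le t+\eta$.

The multinomial second moments satisfy

$$\mathbb E\,\hat x^{(i)}_U\hat x^{(i)}_V\le x_Ux_V+\mathbf 1\{U=V\}\frac{x_U}{Mp_U}.\tag{9}$$

It follows that

$$\operatorname{Var}\hat S\le\sum_{l=1}^k\binom kl\sum_U(p_Ux_U^k)^{2-l/k}\Big(\frac{p_U^{1/k-1}}M\Big)^l\le\max(S,1)^2\big((1+1/\Lambda)^k-1\big).$$

For large $\Lambda$, Chebyshev's inequality shows that, with probability at least $5/6$, $\hat S\le2\kappa$ when $S\le\kappa$, and $\hat S>2\kappa$ when $S>4\kappa$.

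It remains to show that $|\hat G-G|\le\eta$ with probability at least $5/6$ when $S\le4\kappa$. Let $\rho$ be the positive or negative part of some $\rho_r$. For a tuple $\mathbf U$, put $y(\mathbf U)=\max(1,x_{U_1},\dots,x_{U_r})$. The right side of (9), at $U_i,V_i$, is at most $2(n')^{1/k}y(\mathbf U)y(\mathbf V)$. Telescoping the product over $i$, the part of $\hat G$ belonging to $\rho$ has variance at most

$$2^Q(n')^{1/4}\sum_{i\le r}\iint\frac{\mathbf 1\{U_i=V_i\}}{Mp_{U_i}}\,y(\mathbf U)^Qy(\mathbf V)^Q\,d\rho\,d\rho.$$

The marginal bounds give

$$\iint\frac{\mathbf 1\{U_i=V_i\}}{(Mp_{U_i})^2}\,d\rho\,d\rho\le\frac{H^2n'}{M^2},\qquad\int y^{2Q}\,d\rho\le H\kappa+QHS\le5QH\kappa.$$

By Cauchy–Schwarz the variance is at most $5Q^22^QH^2\kappa\,(n')^{3/4}/M$, and $(n')^{3/4}/M\le1/\Lambda$. There are at most $2Q$ parts, so a sufficiently large $\Lambda$ gives the claim. ∎

**Proof of Theorem 4** We use brackets of mass at most $1+\varepsilon$ and obtain accuracy $8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ then gives the theorem. For each bracket $P$ we construct a test that, with probability at least $2/3$, accepts if $\delta(m^*,P)=0$ and rejects if $\delta(m^*,P)>7\varepsilon$.

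**A.** Take $G$ from Lemma 8, let $E_U$ be the event that $U$ is observed, and apply Lemma 9 with $n'=n$, $t=2\varepsilon$ and $\eta=\varepsilon$. If $\delta(m^*,P)=0$, then $S\le\kappa$ and $G\le t$. If $\delta(m^*,P)>7\varepsilon$, then $S>4\kappa$ or $G>4\varepsilon$.

**B.** Call the number of members of $\mathcal U$ that contain $U$ its *layer*. Layers lie in $\{1,\dots,K\}$, and distinct sets in one layer are disjoint. Attach an independent uniform layer to each observation. Let $E_U$ be the event that this is the layer of $U$ and the observation is a subset of $U$. These events are disjoint and have probabilities $\bar m_U/K$, where $\bar m_U=\sum_{V\subseteq U}m^*_V$.

Put $p_U=(P(U)+\varepsilon/n)/K$, $n'=Kn/\varepsilon$, $\kappa=3$ and $Q=\lceil\sqrt{3K/\varepsilon}\,\rceil$. Let $G(x)=\sum_Up_U\psi_Q(x_U)$, with $\psi_Q$ from (5). This polynomial has type $(Q,H)$ with $H$ depending only on $Q$. The maximal members of $\mathcal U$ inside any set $A$ are disjoint, so

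$$\delta(m^*,P)\le\sum_U(\bar m_U-P(U))_+\le\varepsilon+KG(x).$$

If $\delta(m^*,P)=0$, then all $x_U\le1$ and $G(x)\le3/Q^2\le\varepsilon/K$. Lemma 9 with $t=\eta=\varepsilon/K$ gives the required test.

In either case, run each test on $\lceil18\log(2B(\varepsilon)/\beta)\rceil$ disjoint portions of the data and take the majority. All brackets use the same portions. By Hoeffding's inequality and a union bound, all majorities are correct with probability at least $1-\beta$.

Assign to each $\theta$ a bracket $P\ge P_\theta$, and put $\theta\in\hat\Theta$ if that bracket is accepted. By (2), $\delta(m^*,P)\le\delta(m^*,P_\theta)\le\delta(m^*,P)+\varepsilon$, which gives (4). ∎

**Proof of Corollary 5** For fixed $\varepsilon$ and $\beta=N^{-2}$, Theorem 4 requires at most $N^{1-1/k+o(1)}$ observations. It therefore applies for all large $N$. Let $\varepsilon_N$ decrease sufficiently slowly. ∎

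**Proof of Corollary 7** The densities have finite $L^1$ bracketing numbers (van der Vaart, 1998, Example 19.8), and discretizing an upper bracket preserves its mass. The overlap is at most $2^d$. So Corollary 5 applies, and by the Borel–Cantelli lemma (4) almost surely holds for all large $N$. In particular, $\Theta_0\subseteq\hat\Theta_N$.

Suppose that $\theta_N\in\hat\Theta_N$ converges to $\theta$ along a subsequence. By Scheffé's lemma and (2), the discretized value of $\delta$ at $P_\theta$ tends to zero. By (1), we can couple an undiscretized record with $X\sim P_\theta$ so that, with probability tending to one, each observed coordinate lies in the same grid interval as that coordinate of $X$.

These couplings have fixed marginals and are therefore tight. Under any weak limit, the observed coordinates equal those of $X$ almost surely. Hence $\theta\in\Theta_0$, and compactness gives Hausdorff convergence. ∎

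### A.3 The Lower Bounds

**Lemma 10** *For each $k\ge1$ there are distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1+k^{-2}]$ whose first $k$ moments agree, with $\nu_1(\{1+k^{-2}\})\ge2/5$.*

**Proof** Let $t_0,\dots,t_k$ be the extreme points of $T_k(2t-1)$ on $[0,1]$, and let $t_*=1+k^{-2}$. Lagrange interpolation gives numbers $\ell_i$ with $q(t_*)=\sum_i\ell_iq(t_i)$ for all $q$ of degree at most $k$. They sum to 1 and alternate in sign, so

$$\sum_i|\ell_i|=T_k(1+2k^{-2})\le\cosh2<4.$$

The positive $\ell_i$ thus have total $Z\le5/2$. Let $\nu_0$ give mass $(\ell_i)_+/Z$ to $t_i$. Let $\nu_1$ give mass $(-\ell_i)_+/Z$ to $t_i$ and $1/Z$ to $t_*$. ∎

**Lemma 11** *Fix $\varepsilon>0$ and $k\ge1/\gamma$. Let the model be $\{P_1,P_2\}$, and let $W\in\mathcal U$. Consider two priors on weight vectors $m$ supported on $\mathcal U\setminus\{W\}$. Apart from weights that are constant and common to both priors, suppose the weights form at most $n$ independent groups. Suppose each group has total weight $O(1/n)$, uniformly, and the same mixed moments up to degree $k$ under both priors.*

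*If under prior $b$, with probability tending to one, $\delta(m,P_b)=0$ and $\delta(m,P_{3-b})\ge2\varepsilon$, then the conclusion of Theorem 6 holds.*

**Proof** The total $|m|$ has the same mean $\mu$ under both priors, and variance $O(1/n)$. Since $\delta(m,P_b)=0$ implies $|m|\le1$, we have $\mu\le1+n^{-1/4}$ for large $n$.

Give $W$ the weight $1-\mu+n^{-1/4}$. With probability tending to one, the total weight now lies in $[1,1+2n^{-1/4}]$. Normalize it to obtain $m^*$. Then $P_b\in\mathcal C(m^*)$: scale down a flow that assigns all of $m$, and let the observation $W$ fill the remaining capacity. Also $\delta(m^*,P_{3-b})\ge\varepsilon$ for large $n$, by (2).

Observe each set a Poisson number of times, with mean $2n^{1-\gamma}$ times its unnormalized weight. In random order this is an iid sample from $m^*$, of length at least $N$ with probability tending to one.

In one group the total intensity is at most $u=O(n^{-\gamma})$. Expand the probabilities of its count vectors in powers of the intensities. The terms of degree $r$ have absolute values summing to at most $(2u)^r/r!$, and their expectations agree for $r\le k$. The two laws of all the counts are therefore within total variation $O(n\cdot n^{-\gamma(k+1)})=o(1)$.

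Hence under one prior the estimator chooses the wrong distribution with probability at least $1/2-o(1)$. The same holds for some realization of $m^*$ with the properties above. ∎

**Proof of Theorem 6A** Let $P_1,P_2$ have means $-1,1$, and let $W_1,W_2$ consist of the cells inside $[-2,-1]$ and $[1,2]$. On $W_b$ we have $P_b\ge2P_{3-b}$. The numbers $r_w=\min(P_1(w),P_2(w))$ are $O(1/n)$ there, and their sum over $W_b$ has a limit greater than $1/50$.

Take $k=\lceil1/\gamma\rceil\le2/\gamma$. Under prior $b$, give $\{w\}$ the weight $\xi_wr_w$. The $\xi_w$ are independent, have law $\nu_1$ on $W_b$ and law $\nu_0$ on $W_{3-b}$, and vanish elsewhere. These weights are at most $P_b(w)$, so $\delta(m,P_b)=0$. By Chebyshev's inequality, with probability tending to one,

$$\delta(m,P_{3-b})\ge\sum_{w\in W_b}(\xi_w-1)_+r_w\ge\frac1{125k^2}\ge\frac{\gamma^2}{500}.$$

Lemma 11 applies. ∎

**Proof of Theorem 6B** We construct a random allocation problem whose size depends only on $\gamma$. We then encode many copies of it as missing data.

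*Step 1: the allocation problem.* Put

$$j=\max\big(4,\lceil\sqrt{\log_2(1/\gamma)}\,\rceil\big),\qquad L=2^j,\qquad\Delta=4L^3,\qquad R=\lceil e^{2L}\rceil.$$

For $b\in\{0,1\}$ define a law $\pi_b$ on $\{0,1\}^\Delta$. Draw $\xi$ from the distribution $\nu_b$ of Lemma 10 with $k=L$, and put $t=(1+L^{-2}-\xi)/4$. Replace $t$ by $1-t$ with probability $1/2$, and draw $\Delta$ independent Bernoulli($t$) bits.

Both laws are exchangeable and have uniform one-dimensional marginals. They agree on any $L$ coordinates. Moreover $\pi_0(\mathbf 0)\le e^{-L}$ and $\alpha:=\pi_1(\mathbf 0)\ge1/5$. Put $c_i=(\alpha/2)^i$.

Form a bipartite multigraph of *nodes* and *demands*, with one node at each level $0,\dots,j$. One demand of level 0 is joined to node 0. For each $i\ge1$ there are $2R$ demands of level $i$. Each is joined once to node $i$, its *head*, and by $\Delta$ numbered *input* edges to node $i-1$. Pass to a finite cover of girth greater than $2L^j$, which exists because free groups are residually finite. Let $s$ be its number of nodes per level.

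Every node has two *slots*. Each slot has capacity $c_i$ at level $i<j$, and capacity 0 at level $j$. A demand of level 0 has weight 1. A demand of level $i\ge1$ has weight $c_{i-1}/(2R)$ and a *home* slot at its head, each slot being home to $R$ demands. The total demand weight is at most $3s$.

For $\tau\in\{0,1\}$ define a random instance. At each node an independent fair sign declares one slot *free* and the other *full*. Given the signs, the demands independently choose slots:

- A demand of level 0 chooses the full slot of its node.
- Any other demand draws $\zeta\in\{0,1\}^\Delta$. At its $l$th input it chooses the free slot if $\zeta_l=1$, and the full slot otherwise.
- Below level $j$, the law of $\zeta$ is $\pi_1$ if the home is full and $\pi_0$ if it is free. At level $j$ it is $\pi_\tau$.

A demand may use its chosen slots and its home. Its *choice* records the names of the chosen slots, without their status.

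*Step 2: the joint law of the choices of at most $L^j$ demands does not depend on $\tau$.* These demands and their neighbours form a forest. The probability of given choices is the expectation, over the signs, of a product with one factor per demand. Expand each factor as a multilinear polynomial in the signs. A term of the product then selects some edges at each demand. It has nonzero expectation only if every node meets an even number of selected edges.

The function $\pi_0+\pi_1$ has no Fourier term of degree one, and $\pi_1-\pi_0$ has only terms of degree greater than $L$. Hence a demand of positive level never selects exactly one input. It selects more than $L$ inputs if it selects its head, or if its coefficient depends on $\tau$.

Consider a term with nonzero expectation, and a selected input edge leading to a node $v$ of level $i$. We claim that the branch beyond this edge contains at least $L^i$ demands of level 0. Use induction on the size of the branch. The node $v$ has another selected edge, to a demand $D$.

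- If $D$ has level 0, then $i=0$ and the claim holds.
- If $v$ is the head of $D$, then $D$ has more than $L$ selected inputs of level $i-1$. Their branches are disjoint and smaller.
- If $v$ is an input of $D$, then $D$ has another selected input of level $i$, with a smaller branch.

This proves the claim. A term depending on $\tau$ would thus involve more than $L\cdot L^{j-1}$ demands, which is impossible.

*Step 3: the two instances differ in congestion.* Let $\tau=0$. Send each demand of level 0 to its chosen slot. Split every other demand equally among its chosen free slots, or send it home if there are none. Condition on the signs.

A full slot of level $i<j$ has expected load $c_i$. By exchangeability, a free slot of that level receives from the next level an expected load of at most

$$2R\Delta\cdot\frac{c_i}{2R}\cdot\frac1\Delta=c_i.$$

Free slots and slots of level $j$ receive at most $e^{-L}$ in expectation from demands sent home. Every random load is a sum of independent terms in $[0,1/(2R)]$ with total mean at most 2, so its variance is at most $1/R$. The expected total overflow is therefore at most

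$$2(j+1)s\,(e^{-L}+R^{-1/2})\le sc_j/2,\tag{10}$$

where we used $j\ge4$ and $c_j\ge10^{-j}$.

Now let $\tau=1$. Let $\mathcal S$ consist of all full slots and all slots of level $j$. Its capacity is $s\sum_{i<j}c_i$. The demands that can use only $\mathcal S$ have expected weight

$$s\sum_{i<j}c_i+2sc_j.\tag{11}$$

*Step 4: encoding as missing data.* Take two families of $g$ copies each. The first variable names a copy. The second names a demand or an extra symbol $\circ$. The third names a slot or one of two *pools*, one for each family.

In each copy, a demand $D$ of weight $a_D$ gives mass $a_D$ to each cell (copy, $D$, $v$), where $v$ is a slot it could choose, its home, or its family's pool. For a slot $v$, the cell (copy, $\circ$, $v$) has the capacity of $v$ as its mass. Under $P_b$, the cell (copy, $\circ$, own pool) has mass $sc_j$ in family $b$ and mass $3s$ in the other family. All remaining cells have mass zero.

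The measures $P_1$ and $P_2$ have the same total mass, which lies between $sg$ and $14\Delta sg$. We divide them, and all weights below, by this total.

Under prior $b$, draw independent instances with $\tau=0$ in family $b$ and $\tau=1$ in the other family. The observations have the following weights, and all others have weight zero:

- (copy, $D$, ?) has weight $a_D$.
- (copy, $D$, $v$) has weight $a_D$ if $D$ could have chosen $v$ but did not. This blocks the cell.
- (copy, ?, $v$) has the total weight of the demands that may use slot $v$.
- (?, ?, pool) has the total weight of all demands in the pool's family.

Together with the completely missing record, these are five patterns. The scheme has $O(g)$ members for fixed $\gamma$, so we can take $g$ of order $n$.

The last three kinds of observations leave the demands exactly the capacities of the slots and pools. Under $P_b$, with probability tending to one, the pool of family $b$ absorbs its overflow, by (10) and the law of large numbers. The other pool can absorb all demands of its family. Thus $\delta(m,P_b)=0$.

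For $P_{3-b}$, consider family $3-b$. Let $A$ be the union of the observation of its pool, the observations (copy, ?, $v$) with $v\in\mathcal S$, and the observations (copy, $D$, ?) of demands confined to $\mathcal S$. The weight inside $A$ minus $P_{3-b}(A)$ is at least the weight of these demands minus the capacities of $\mathcal S$ and the pool. By (11) and the law of large numbers, with probability tending to one,

$$\delta(m,P_{3-b})\ge\frac{c_j}{15\Delta}.$$

The pool weights are constant. Every other weight is a sum of functions of single choices in one copy. By Step 2, the mixed moments of each copy agree under the two priors up to degree $L^j=2^{j^2}\ge1/\gamma$. Lemma 11 applies with

$$\varepsilon=\frac{c_j}{30\Delta}\ge\frac{80^{-j}}{120}\ge\exp\big(-C\sqrt{\log(2/\gamma)}\big).\qquad∎$$
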